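# Limits to Verifying the Optimality of Ramsey-Euler Policy in the Stochastic Growth Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the one sector stochastic growth model with bounded growth, Mitra and Roy (2017) proved that a continuous interior solution of the Ramsey-Euler equation is optimal, provided that the worst case productivity at zero, $a$, exceeds one. We show that at $a=1$ no property of the policy function alone can take the place of continuity. Every unbounded consumption function with strictly increasing consumption and investment is a non-optimal Ramsey-Euler policy in some economy that has $a=1$ and meets all their other assumptions. In these economies, log marginal utility is necessarily non-integrable at zero. For $0<a\le 1$ and relative risk aversion $O(c^{-k})$ near zero, we find a sharp threshold. A continuous Ramsey-Euler policy whose marginal propensity to consume near zero is at least $\lambda$ is optimal if $\lambda>1-a^k$. If $0<\lambda<1-a^k$, the linear policy $\lambda y$ is a non-optimal Ramsey-Euler policy in some such economy.

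**Keywords:** Stochastic growth, Euler equation, transversality condition, propensity to consume, over-accumulation.

**JEL Classification:** C6, D9, O41.

## 1 Introduction

In the stochastic growth model of Brock and Mirman (1972), an agent divides output between consumption and risky investment so as to maximize expected discounted utility. A common way to solve the model is to look for an interior consumption function that satisfies the Ramsey-Euler equation. Such a *Ramsey-Euler policy* is optimal if it also satisfies the transversality condition (Mirman and Zilcha, 1975). That condition concerns the limiting behavior of a stochastic process, and one would like to replace it by something that can be read from the graph of the policy.

Mitra and Roy (2017) found such a replacement: a Ramsey-Euler policy is optimal if and only if it is continuous. They assume that growth is bounded and that the worst case average product of capital at zero, which we denote by $a$, is greater than one. They place no restriction on risk aversion. They end by asking which properties of the policy would serve in wider classes of models.

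The closest later work is Mitra and Roy (2022), which allows unproductive technologies and unbounded growth. In that setting, continuity and monotonicity no longer suffice. The authors restore optimality by adding lower bounds on the propensity to consume. A propensity bounded away from zero is enough when shocks are multiplicative, and a similar condition works for more general technologies within a restricted class of utility functions. One might hope that a strong enough requirement on the policy, such as linearity, would make these side conditions unnecessary.

Our main result (Theorem 1) is that no such requirement exists, even if $a>1$ is weakened only to $a\geq 1$. Take *any* unbounded consumption function for which consumption and investment are strictly increasing. We construct a concave economy with bounded growth in which this function is a Ramsey-Euler policy with finite value, and yet is optimal from no positive initial stock. In this economy small investments never lose value, and the Inada condition on production holds with probability one. The only assumption of Mitra and Roy (2017) that fails is the strict inequality $a>1$. The functions covered include every interior optimal policy of their model.

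Marginal utility in these economies rises extremely fast near zero, and Proposition 1 shows that it has to. We therefore ask how productivity, risk aversion and the propensity to consume trade off against each other. Theorem 2 gives the answer for $0<a\le 1$ and relative risk aversion $O(c^{-k})$. The critical marginal propensity to consume near zero is
$$1-a^k .$$
Above this level, every continuous Ramsey-Euler policy is optimal. Below it, even a linear one can fail to be optimal. We do not settle the case of equality.

Our arguments draw on several older ideas. Prescribing the policy and constructing the economy is the inverse approach of Boldrin and Montrucchio (1986), although our aim is to make the policy non-optimal. We obtain marginal utility as a limit of normalized potentials, a device that goes back to Martin (1941). To improve on a policy, we consume more today and carry the resulting capital deficit forward, as in the theory of inefficiency (Malinvaud, 1953; Cass, 1972). Scheidegger and Surbek (2026) use this deviation as a numerical check. Here the deficit cannot be carried forever on every path, and the main task is to bound the cost of giving it up.

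Section 2 describes the model and Section 3 states the results. Sections 4 and 5 prove the two theorems, and Section 6 concludes. Shorter proofs are collected in the Appendix.

## 2 The Model

At each date $t=0,1,\dots$, the agent observes output $y_t$ and chooses consumption $c_t\ge0$ and investment $x_t\ge 0$ with $c_t+x_t\le y_t$. Next period's output is $y_{t+1}=f(x_t,r_{t+1})$.

### 2.1 Production

**(R)** The shocks $r_t$ are independent with a common distribution $\mu$, whose support $I\subset\mathbb R$ is compact.

**(T.1)** For each $r\in I$, $f(\cdot,r)$ is continuous and concave on $\mathbb R_+$, vanishes at zero, and has a derivative $f'(\cdot,r)>0$ on $\mathbb R_{++}$. For each $x$, $f(x,\cdot)$ is Borel measurable.

Write $\underline f(x)=\inf_{r\in I}f(x,r)$ and $\overline f(x)=\sup_{r\in I}f(x,r)$.

**(T.2)** There is $K>0$ with $\overline f(x)<x$ for $x>K$. Further, $\underline f(x)>0$ for $x>0$.

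Since $\underline f$ is concave, the *worst case productivity at zero*
$$a=\lim_{x\downarrow0}\underline f(x)/x\in(0,\infty]$$
is well defined.

### 2.2 Preferences

**(U)** The utility function $u$ is continuously differentiable and strictly concave on $\mathbb R_{++}$, with $u'>0$. We set $u(0)=\lim_{c\downarrow 0}u(c)\ge-\infty$.

The discount factor is $\rho\in(0,1)$. An *economy* is a list $(u,f,\mu,\rho)$ satisfying (R), (T.1), (T.2) and (U). The model of Mitra and Roy (2017) consists precisely of the economies with $a>1$.

### 2.3 The Optimization Problem

A process is *feasible* from $y_0$ if it obeys the constraints above and is adapted to the history of shocks. Its output never exceeds $K_0=\max\{y_0,K\}$. Its *value* $E\sum_t\rho^tu(c_t)$ is therefore well defined in $[-\infty,\infty)$. A feasible process is *optimal* if no feasible process from the same stock has a higher value.

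A *consumption function* is a Borel map $c:\mathbb R_+\to\mathbb R_+$ with $c(y)\le y$. Its investment function is $X(y)=y-c(y)$. We call $c$ *optimal from $y_0$* if the process it generates from $y_0$ is optimal, and *optimal* if this is so for every $y_0$.

## 3 Main Results

### 3.1 Some definitions

A consumption function is *interior* if $0<c(y)<y$ for all $y>0$. For an interior $c$, define a linear operator on functions on $\mathbb R_{++}$ by
$$(T\varphi)(y)=\rho\,E\big[\varphi(f(X(y),r))\,f'(X(y),r)\big].$$
We call $c$ a *Ramsey-Euler policy* if $v(y)=u'(c(y))$ satisfies
$$v=Tv\quad\text{on }\mathbb R_{++}. \tag{RE}$$

We recall the standard duality argument, which does not need $a>1$. Let $\{y_t,c_t,x_t\}$ be generated from $y_0>0$ by a continuous Ramsey-Euler policy, and put $p_t=\rho^tv(y_t)$. For each $t$, both $y_t$ and $x_t$ lie in a non-random compact subset of $\mathbb R_{++}$, so $p_t$ is bounded. For any feasible process $\{\tilde y_t,\tilde c_t,\tilde x_t\}$ from any stock $\tilde y_0$, concavity and (RE) give
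$$\rho^t[u(\tilde c_t)-u(c_t)]\le p_t(\tilde y_t-y_t)-p_t(\tilde x_t-x_t),\qquad E[p_{t+1}(\tilde y_{t+1}-y_{t+1})]\le E[p_t(\tilde x_t-x_t)].$$
Summing over $t$,
$$\sum_{t=0}^n\rho^tE[u(\tilde c_t)-u(c_t)]\le v(y_0)(\tilde y_0-y_0)+E[p_n(x_n-\tilde x_n)]. \tag{1}$$
Thus $c$ is optimal from $y_0$ if
$$\lim_{t\to\infty}E[p_tx_t]=0. \tag{TC}$$

Let $\mathcal C$ be the set of unbounded consumption functions $c$ such that $c$ and $X$ are strictly increasing on $\mathbb R_+$. Any $c\in\mathcal C$ is interior, and both $c$ and $X$ are Lipschitz with constant one.

Theorem 1 of Mitra and Roy (2017) says that, when $a>1$, the following are equivalent for an interior $c$: it is optimal; it is a continuous Ramsey-Euler policy; it is a Ramsey-Euler policy with $c$ and $X$ strictly increasing. Such a policy is also unbounded (see the Appendix). So $\mathcal C$ contains every interior optimal consumption function of every economy with $a>1$.

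### 3.2 Main Result: No Property of the Policy Ensures Optimality

**Theorem 1** *Let $c\in\mathcal C$ and $\rho\in(0,1)$. There is an economy with discount factor $\rho$ in which:*

*(a) the shock has a positive density on $I=[0,1/2]$, and $f$ is bounded, continuous in $(x,r)$, strictly increasing in $r$ for $x>0$, and satisfies $f'(0+,r)=\infty$ for every $r>0$;*

*(b) $\underline f(x)=x$ for $0\le x\le1/2$, so that $a=1$;*

*(c) $c$ is a Ramsey-Euler policy, with finite value from every $y_0>0$;*

*(d) $c$ is not optimal from any $y_0>0$.*

Consider a test that looks only at the consumption function and the discount factor. Suppose that it never accepts a non-optimal Ramsey-Euler policy of an economy with $a\geq 1$. By Theorem 1, it must reject all of $\mathcal C$. Smoothness, concavity, linearity and bounds on the propensity to consume are thus all insufficient.

In the economy we construct, a poor shock $r$ turns an investment $x\le 1/2$ into $r+(1-r)x$, unless $x$ is extremely small. The average product exceeds one, but the marginal product is below one. So capital can be over-accumulated along histories on which it tends to zero. This cannot happen when $a>1$, because very low output then implies a marginal product above one.

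The next result shows that property (b) forces the utility function in Theorem 1 to be extreme. It also extends the continuity criterion to this boundary case for the usual utility functions. The proof is in the Appendix.

**Proposition 1** *Suppose that $\underline f(\delta)\ge\delta$ for some $\delta>0$ and that $\int_0^1\max\{\log u'(s),0\}\,ds<\infty$. Then every continuous Ramsey-Euler policy is optimal.*

### 3.3 The Critical Propensity to Consume

For $0<a\le1$ and $k>0$, let $\mathcal E(a,k)$ be the set of economies with worst case productivity $a$ at zero in which $u$ is twice continuously differentiable and
$$-\frac{c\,u''(c)}{u'(c)}=O(c^{-k})\quad\text{as }c\downarrow0 .$$

**Theorem 2** *Let $0<a\le1$, $k>0$ and $0<\lambda<1$.*

*(a) Suppose $\lambda>1-a^k$. In every economy in $\mathcal E(a,k)$, a continuous Ramsey-Euler policy is optimal if $c(y)-\lambda y$ is non-decreasing on some interval $[0,y^*]$ with $y^*>0$.*

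*(b) Suppose $\lambda<1-a^k$. For every $\rho\in(0,1)$, there is an economy in $\mathcal E(a,k)$ with discount factor $\rho$ in which $c(y)=\lambda y$ is a Ramsey-Euler policy that, from every $y_0>0$, has finite value and is not optimal.*

The threshold does not involve the discount factor, and part (a) does not require multiplicative shocks. Part (b) shows that risk aversion growing like an arbitrarily small power of $1/c$ can defeat any given linear policy, if $a$ is small enough.

## 4 Proof of Main Result

Both of our constructions choose the technology first and then solve (RE) for marginal utility. If $c\in\mathcal C$, then $T$ maps non-negative non-increasing functions to functions of the same kind. This is what will make the utility function concave, however irregular $c$ may be.

Define
$$g(x)=\begin{cases}x,&0\le x\le 1/2,\\ \tfrac12[1+\tanh(2x-1)],&x>1/2,\end{cases}\qquad \psi(z)=1-(\max\{1-z,0\})^3 .$$
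Both functions are concave and twice continuously differentiable on $\mathbb R_+$. We have $g<1$, $0<g'\le1$, $g'(1)>1/4$ and $|g''|\le2$. Also $\min\{z,1\}\le\psi(z)\le1$.

Let $h$ be continuous and concave on $\mathbb R_+$ and continuously differentiable on $\mathbb R_{++}$, with $h(0)=0$, $h'>0$ and $h(x)\ge\sqrt x$. For $0\le r\le1/2$, put
$$f(x,r)=\alpha(r)g(x)+r\,\psi\big(h(x)/r\big), \tag{2}$$
where the last term is zero at $r=0$. We take $\alpha(r)=1-r$ for Theorem 1 and $\alpha(r)\equiv a$ for Theorem 2. Then $f$ is jointly continuous, and
$$\min\{h(x),r\}\le f(x,r)\le\alpha(r)g(x)+r,\quad\text{with equality on the right if }h(x)\ge r. \tag{3}$$
In particular, $f<2$, and $f'(0+,r)=\infty$ for $r>0$.

Let $x>0$ and $z=h(x)/r$. The derivative in $r$ of the last term of (2) is $1$ if $z\ge1$, and is $3z^2-2z^3\ge z^2\ge4x$ if $z\le1$. In both cases it exceeds $g(x)$, so $f(x,\cdot)$ is strictly increasing. Hence, if $0\in I\subset[0,1/2]$, then (T.1) and (T.2) hold and $\underline f=\alpha(0)g$.

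**Lemma 1** *Let $c\in\mathcal C$, let $f$ be given by (2), and suppose that $0\in I\subset[0,1/2]$ and $\mu(\{0\})=0$. Let $v\geq 0$ be a continuous, non-increasing solution of $v=Tv$ that is not identically zero. Then $u(z)=\int_1^zv(c^{-1}(s))\,ds$ satisfies (U), and $c$ is a Ramsey-Euler policy of the resulting economy.*

Lemma 1 is proved in the Appendix. The second lemma is a criterion for non-optimality. Let $\kappa$ be a continuous function on $\mathbb R_{++}$ with $0<\kappa(x)\le x/2$. We think of $\kappa(x)$ as the largest capital deficit to be tolerated when the policy invests $x$. For $y>0$ and $r\in I$, write
$$x=X(y),\qquad y^+=f(x,r),\qquad y^-=f(x-\kappa(x),r),\qquad \sigma=\frac{y^+-y^-}{\kappa(x)} .$$
By concavity,
$$f'(x,r)\le\sigma\le f(x,r)/x. \tag{4}$$
Call $r$ *adverse at $y$* if $\sigma\kappa(x)>\kappa(X(y^+))$. An adverse shock is one that can turn a tolerable deficit into an intolerable one.

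**Lemma 2** *Let $c\in\mathcal C$ be a Ramsey-Euler policy of an economy. Suppose there are $\kappa$ as above, a Borel function $\Lambda:\mathbb R_{++}\to\mathbb R_{++}$, and constants $q<1$ and $M$ such that, for all $y>0$,*
$$\rho E[\sigma\Lambda(y^+)]\le q\Lambda(y), \tag{L1}$$
$$E\big[\sigma v(y^-)\mathbf 1\{r\text{ is adverse at }y\}\big]\le M\Lambda(y). \tag{L2}$$
*Then, from every $y_0>0$, $c$ has finite value and is not optimal.*

We first derive Theorem 1 from the lemmas. The idea is that marginal utility after an adverse shock can be bounded using only the probability of slightly better shocks. We can therefore assign probabilities recursively, from better shocks to worse ones, so that (L2) holds.

**Proof of Theorem 1.** Take $\alpha(r)=1-r$, so that $f<1$.

*Step 1: The tolerated deficit and the technology.*

For $x$ in the range of $X$, let $\hat c(x)=c(X^{-1}(x))$. This function is continuous and strictly increasing, with $\hat c(0)=0$. Put $\hat x=X(1/4)$ and
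$$\kappa(x)=\frac14\int_0^{\min\{x,\hat x\}}\hat c(s/2)\,ds,\qquad \Lambda(y)=\frac1{\kappa(X(y))}.$$
The function $\kappa$ is strictly increasing on $[0,\hat x]$ and constant thereafter. It satisfies $\kappa(x)\le x/4$, and $\kappa(x)/x\to0$ as $x\downarrow0$. The function $\Lambda$ is non-increasing, and $\Lambda\ge1$.

We choose $h$ so that, for all $x>0$,
$$h(x/2)<1/2\quad\Longrightarrow\quad \kappa(x)/x\le\kappa\big(X(h(x/2))\big). \tag{5}$$
To do so, let $\omega(x)\in(0,1/4]$ solve $\kappa(X(\omega))=\kappa(2x)/(2x)$ when there is such a solution, and let $\omega(x)=1/2$ otherwise. Any $h\ge\omega$ satisfies (5). Since $\omega(x)\to0$ as $x\downarrow0$, there are $\delta_j\downarrow0$ with $\omega\le2^{-j}$ on $(0,\delta_j]$. Set
$$h(x)=\sqrt x+\sum_{j\ge1}2^{1-j}\frac{x}{x+\delta_j}.$$
If $j$ is the least index with $x>\delta_j$, then $h(x)\ge2^{1-j}\ge\omega(x)$. This $h$ has all the properties required for (2).

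*Step 2: Adverse shocks.*

For $0<r\le1/2$, let $F_r(x)=r+(1-r)g(x)$. The map $F_r\circ X$ is an increasing contraction. Let $w(r)\in[r,1)$ be its fixed point, and define
$$\xi(r)=X(w(r)),\qquad z(r)=F_r\big(\xi(r)+\kappa(\xi(r))\big).$$
The functions $w,\xi,z$ are continuous and increasing, and $w<z\le2w$. The limit $w(0+)$ satisfies $w(0+)\le X(w(0+))$, so it is zero. Also
$$\hat c(\xi(r))=F_r(\xi(r))-\xi(r)\le r. \tag{6}$$
We claim that
$$r>0\text{ is adverse at }y\quad\Longrightarrow\quad r<1/4,\quad\sigma\le1,\quad y^-\ge z(r). \tag{7}$$

If $h(x/2)<r$, then $y^+\ge h(x/2)$ by (3). Using (4) and (5), we get $\sigma\kappa(x)\le\kappa(x)/x\le\kappa(X(y^+))$, so $r$ is not adverse.

An adverse $r$ therefore satisfies $r\le h(x/2)$. Then $f(\cdot,r)=F_r$ on $[x/2,\infty)$, so $\sigma\le1-r$ and
$$\kappa(X(y^+))<(1-r)\kappa(x).$$
This implies $X(y^+)<\hat x$, and hence $r\le y^+<1/4$. It also implies $y^+<y$. As $y^+$ is the image of $y$ under the increasing contraction $F_r\circ X$, we have $w(r)\le y^+<y$. Writing $\xi=\xi(r)$, we conclude that $\xi<x$ and
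$$\kappa(x)-\kappa(\xi)>r\kappa(x). \tag{8}$$

Suppose that $x-\xi\le2\kappa(x)$. Then $\xi\ge x/2$, so (6) gives $\hat c(s/2)\le r$ for $s\le x$. It follows that
$$\kappa(x)-\kappa(\xi)\le r(x-\xi)/4\le r\kappa(x)/2,$$
contrary to (8). Hence $x-\kappa(x)>\xi+\kappa(x)\ge\xi+\kappa(\xi)$. Applying $F_r$ gives $y^-\ge z(r)$, which proves (7).

*Step 3: The distribution of the shock.*

Choose points $1/2=e_0>e_1=1/4>e_2>\cdots$ tending to zero, such that
$$w(e_{n-1})<z(e_{n+1})\quad\text{for all }n\ge2 .$$
Since $w$ and $z$ are continuous and $w<z$, a sufficiently fine finite subdivision of each interval $[2^{-j-1},2^{-j}]$, $j\geq 2$, achieves this. Put $I_n=(e_{n+1},e_n]$ and $z_n=z(e_{n+1})$. Then $z_n\to0$.

For $n\ge2$, the iterates of $F_{e_{n-1}}\circ X$ from the point $1$ converge to $w(e_{n-1})<z_n$. Choose $N_n$ so that the $N_n$-th iterate is at most $z_n$.

Fix $\varepsilon\in(0,1)$ with $q=\rho(1+\varepsilon)<1$. Starting from $B_1=1$, define recursively
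$$\pi_n=\frac{\varepsilon2^{-n}}{\max\{\Lambda(z_n),B_n\}},\qquad B_{n+1}=\Big(\frac8{\rho\pi_n}\Big)^{N_{n+1}}\qquad(n\ge1).$$
Let $\pi_0=1-\sum_{n\ge1}\pi_n>0$, and let $\mu$ spread mass $\pi_n$ uniformly over $I_n$. Parts (a) and (b) of the theorem now hold.

If $r$ is not adverse, then $\sigma\Lambda(y^+)\le\Lambda(y)$ by definition. If $r\in I_n$ is adverse, then (7) gives $n\ge1$ and $\sigma\Lambda(y^+)\le\Lambda(z_n)$. Thus
$$E[\sigma\Lambda(y^+)]\le\Lambda(y)+\varepsilon\le(1+\varepsilon)\Lambda(y).$$
This is (L1). By (4), it also gives $T\Lambda\le q\Lambda$.

*Step 4: The utility function.*

Let $\varphi\ge0$ be finite and non-increasing, with $\varphi\ge T\varphi$, and let $n\geq 2$. For $y\le1$ and $r\in I_{n-1}$, we have $f(X(y),r)\le F_{e_{n-1}}(X(y))<1$ and $f'(X(y),r)\ge g'(1)/2\geq 1/8$. Therefore
$$\varphi(y)\ge\frac{\rho\pi_{n-1}}8\,\varphi\big(F_{e_{n-1}}(X(y))\big).$$
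Iterating $N_n$ times from $y=1$ gives
$$\varphi(z_n)\le B_n\varphi(1)\quad\text{for }n\ge2. \tag{9}$$

For $m\geq 1$, let $s_m(y)=\max\{1-my,0\}$ and $\varphi_m=\sum_{j\ge0}T^js_m$. The series converges because $s_m\le\Lambda$ and $T\Lambda\le q\Lambda$. Its sum is non-increasing and satisfies $\varphi_m=s_m+T\varphi_m$. Since $\varphi_m(z_n)>0$ for large $n$, (9) shows that $\varphi_m(1)>0$.

The functions $v_m=\varphi_m/\varphi_m(1)$ are bounded by $B_n$ on $[z_n,\infty)$ for each $n\geq 2$. By Helly's selection theorem, a subsequence converges at every point of $\mathbb R_{++}$ to a non-increasing function $v\geq 0$ with
$$v(1)=1,\qquad v(z_n)\le B_n\quad(n\ge2).$$
Fix $y>0$. We have $v_m(y)=Tv_m(y)$ once $m\ge1/y$. The integrands are bounded uniformly in $m$ and $r$, since $f(x,r)\ge g(x)>0$ and $f'(x,r)\le1/x$. Hence $v=Tv$.

The monotone function $v$ has at most countably many discontinuities. For each $x>0$, the distribution of $f(x,r)$ has no atoms, because $\mu$ has none and $f(x,\cdot)$ is strictly increasing. Dominated convergence therefore shows that $Tv$, and so $v$, is continuous. By Lemma 1, there is a utility function for which $c$ is a Ramsey-Euler policy and $u'\circ c=v$.

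*Step 5: Non-optimality.*

By (7), the left side of (L2) is at most
$$\sum_{n\ge1}\pi_nv(z_n)\le v(z_1)+\sum_{n\ge2}\pi_nB_n\le v(z_1)+\varepsilon .$$
Since $\Lambda\ge1$, (L2) holds. Lemma 2 completes the proof of (c) and (d). ■

**Proof of Lemma 2.**

*Step 1: The value of the policy.*

Let $J_n(y)$ be the expected discounted utility that $c$ yields from $y$ over dates $0,\dots,n$. If $0<y\le\tilde y$, the process generated from $\tilde y$ has at least as much consumption and investment, at all dates, as the process generated from $y$. So (1) gives
$$0\le J_n(\tilde y)-J_n(y)\le v(y)(\tilde y-y). \tag{10}$$
With $y'=\min\{y,\underline f(X(y))\}>0$, it follows that
$$J_n(y)\ge u(c(y))+\rho J_{n-1}(y')\ge u(c(y))-\rho v(y')y+\rho J_{n-1}(y).$$
Thus $J_n(y)$ is bounded below in $n$. The value $J(y)=\lim_n J_n(y)$ is therefore finite, and it also satisfies (10).

*Step 2: A deviation.*

Fix $y_0>0$ and an integer $N\geq 1$. Let $\{y_t,c_t,x_t\}$ be generated by $c$, and let $\sigma_t$ and $y_t^-$ be the values of $\sigma$ and $y^-$ at $(y_{t-1},r_t)$. Let $\tau\le\infty$ be the first date $t>N$ at which $r_t$ is adverse at $y_{t-1}$. Starting from a small $d_0>0$, define the deficits
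$$d_t=f(x_{t-1},r_t)-f(x_{t-1}-d_{t-1},r_t),\qquad 1\le t\le\tau .$$
If $0\le d_{t-1}\le\kappa(x_{t-1})$, then concavity and monotonicity of $f$ give
$$0\le d_t\le\sigma_td_{t-1},\qquad y_t-d_t\ge y_t^-. \tag{11}$$

The investments $x_0,\dots,x_N$ lie in a non-random compact subset of $\mathbb R_{++}$. On that set $\kappa$ is bounded away from zero and, by (4), $\sigma$ is bounded above. So for all sufficiently small $d_0$, we have $d_t\le\kappa(x_t)$ for $t\le N$ on every path. For $N<t<\tau$, induction gives $d_t\le\sigma_t\kappa(x_{t-1})\le\kappa(x_t)$.

The following plan is therefore feasible. Consume $c_0+d_0$ at date $0$. At dates $0<t<\tau$, consume $c_t$ and invest $x_t-d_t$. If $\tau$ is finite, follow $c$ from the stock $y_\tau-d_\tau$ onward.

*Step 3: The gain from the deviation.*

Utility is bounded above on feasible processes, and $J(y_0)$ is finite. By the Markov property at $\tau$, the value of the plan minus $J(y_0)$ equals
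$$u(c_0+d_0)-u(c_0)-E\big[\rho^\tau\{J(y_\tau)-J(y_\tau-d_\tau)\}\mathbf 1\{\tau<\infty\}\big].$$
By (10) and (11), the expectation is at most
$$d_0\sum_{t>N}\rho^tE\big[\sigma_1\cdots\sigma_t\,v(y_t^-)\mathbf 1\{r_t\text{ is adverse at }y_{t-1}\}\big].$$
Apply (L2) at date $t$, and then (L1) at dates $t-1,\dots,1$. The last expression is at most
$$d_0\,\rho M\Lambda(y_0)\,\frac{q^N}{1-q}.$$
Choose $N$ so that the coefficient of $d_0$ is smaller than $u'(c_0)$. For sufficiently small $d_0$, the plan is then strictly better than following $c$. ■

## 5 Proof of the Threshold Result

### 5.1 Optimality above the Threshold

Near zero, expected discounted marginal utility grows by a factor of at most about $1/a$ per period. The same quantity for the integral of marginal utility is multiplied by at most about $1-\lambda$. The bound on risk aversion lets us control the value of capital by a geometric mean of the two.

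**Proof of Theorem 2(a).** As Mitra and Roy (2017) observe, (RE) implies that $X(y)$ determines $c(y)$, and hence $y$. Being continuous and one-to-one, $X$ is strictly increasing. On $[0,y^*]$, the function $c$ is increasing and has Lipschitz constant one, $c(y)\ge\lambda y$, and $X$ has Lipschitz constant $1-\lambda$. In particular, $v$ is decreasing on $(0,y^*]$. We continue to write $y^+=f(X(y),r)$.

*Step 1: Two one-period bounds.*

Choose $a'\in(0,a)$ with $(a')^k>1-\lambda$, and then $x'>0$ with $\underline f(x')>a'x'$. Let
$$\delta=\min\{\underline f(x')-a'x',\ \underline f(X(y^*)),\ y^*\}>0 .$$
If $f(x,r)\le\delta$, then $x<x'$, and concavity gives $f'(x,r)\ge(\underline f(x')-\delta)/x'\ge a'$. So by (RE),
$$\rho E\big[v(y^+)\mathbf 1\{y^+\le\delta\}\big]\le v(y)/a'. \tag{12}$$

Let $H(y)=\int_y^\delta v(s)\,ds$ for $y\le\delta$, and $H(y)=0$ for $y>\delta$. Put $H^*=\int_\delta^{y^*}v(s)\,ds$. Since $f(X(y^*),r)\ge\delta$, we have for $y\le\delta$
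$$H(y^+)\le\int_{X(y)}^{X(y^*)}v(f(s,r))f'(s,r)\,ds .$$
Taking expectations and using (RE),
$$\rho E[H(y^+)]\le\int_y^{y^*}v\,dX\le(1-\lambda)\big(H(y)+H^*\big). \tag{13}$$

*Step 2: Combining the bounds.*

Fix $y_0>0$. If $H(0+)<\infty$, then $yv(y)\le H(0+)$ on $(0,\delta]$. In that case $yv(y)$ is bounded on $(0,K_0]$, and (TC) holds. Assume from now on that $H(0+)=\infty$.

Let $\Phi=H^{1/(k+1)}v^{k/(k+1)}$. For $y<\delta$, Hölder's inequality, (12) and (13) give
$$\rho E[\Phi(y^+)]\le\left[\frac{1-\lambda}{(a')^k}\Big(1+\frac{H^*}{H(y)}\Big)\right]^{1/(k+1)}\Phi(y).$$
The factor on the right is at most some $q<1$ on an interval $(0,\delta']$. For $y\ge\delta'$, we have $y^+\ge\underline f(X(\delta'))>0$, so $\Phi(y^+)$ is bounded. Hence there is a constant $C$ with $\rho E[\Phi(y^+)]\le q\Phi(y)+C$ for all $y>0$. Then
$$\rho^{t+1}E[\Phi(y_{t+1})]\le q\,\rho^tE[\Phi(y_t)]+C\rho^t,$$
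so that $\rho^tE[\Phi(y_t)]\to0$.

*Step 3: The transversality condition.*

There is $C_1$ such that $-u''(z)/u'(z)\le C_1z^{-k-1}$ for small $z$. For small $y$ and $s\in[y,y+y^{k+1}]$, we have $\lambda y\le c(y)\le c(s)\le c(y)+y^{k+1}$. Therefore
$$v(s)\ge v(y)\exp(-C_1\lambda^{-k-1}).$$
Integrating over $s$ shows that $y^{k+1}v(y)=O(H(y))$ as $y\downarrow 0$, that is, $yv(y)=O(\Phi(y))$. So $yv(y)\le C_2(1+\Phi(y))$ on $(0,K_0]$ for some $C_2$. Step 2 now gives (TC). ■

### 5.2 A Non-optimal Linear Policy below the Threshold

Here we must control risk aversion, so the limiting argument of Section 4 is not enough. We start instead from an exact solution of the Euler equation for the technology $ax+S$, where $S$ has a one-sided stable distribution. We then correct this solution to fit the technology (2).

**Proof of Theorem 2(b).** Let $c(y)=\lambda y$, so that $x=(1-\lambda)y$. Put
$$b=a(1-\lambda),\qquad\theta=\frac k{k+1},\qquad m=1-b^\theta .$$
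The hypothesis $\lambda<1-a^k$ is equivalent to $b^{1-\theta}>a$.

*Step 1: Preliminary estimates.*

Let $S>0$ be a random variable with $Ee^{-sS}=\exp(-ms^\theta)$ for $s\ge0$. Such a variable exists because $0<\theta<1$ (Feller, 1971, Section XIII.6). Its support contains $0$, since the transform decays more slowly than any exponential. Define
$$\ell(y)=\sup_{s\geq 0}(s^\theta-sy)=(1-\theta)\theta^ky^{-k},\qquad Z=m^{k+1}\ell(S).$$
Markov's inequality gives $\Pr(S\le z)\le\inf_{s\geq 0} e^{sz-ms^\theta}=\exp(-m^{k+1}\ell(z))$. Thus $\Pr(Z\ge t)\le e^{-t}$ for $t>0$, and
$$Ee^{\beta Z}\le\frac1{1-\beta}\quad\text{for }0<\beta<1. \tag{14}$$

For $t>0$, the number $b+t$ is the average of $b/(1-m)$ and $t/m$ with weights $1-m$ and $m$. Since $(1-m)^{k+1}=b^k$, strict convexity gives
$$(b+t)^{-k}\le1+m^{k+1}t^{-k},$$
with equality only if $b+t=b^{1-\theta}$. The ratio of the left side to the right side tends to zero as $t\downarrow0$. Because $b^{1-\theta}>a$, its supremum $\beta_0$ over $0<t\le a-b$ is less than one. Setting $t=S/y$, we obtain
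$$\ell(by+S)\le\ell(y)+Z, \tag{15}$$
$$\ell(by+S)\le\beta_0\big(\ell(y)+Z\big)\quad\text{if }by+S\le ay. \tag{16}$$

Choose $\eta\in(0,1/2)$ with $\beta_1=\beta_0(1-\eta)^{-k}<1$, and choose $\beta\in(\beta_1,1)$. Define
$$\kappa(x)=\eta x,\qquad\bar\ell(y)=\ell(\min\{y,1/2\}),\qquad\Lambda(y)=\exp(\beta\bar\ell(y)).$$

*Step 2: The technology and condition (L1).*

Fix $\varepsilon\in(0,1)$ with $q=\rho[1+\varepsilon/(1-\beta)]<1$. Let $D$ be independent of $S$, equal to one with probability $\varepsilon$ and to zero otherwise. The shock is $r=\min\{S,1/2\}$ if $D=1$, and $r=1/2$ if $D=0$. Use (2) with $\alpha\equiv a$ and $h(x)=A\sqrt x$, where $A\ge1$ is chosen below. Since $\underline f=ag$, worst case productivity at zero is $a$.

Let $\Theta=\max\{1,\sigma^2,|f''(x,r)|/2\}$. Call the pair $(y,r)$ *steep* if $h(x/2)<r$, and *flat* otherwise.

At a steep pair, we have $x<1/(2A^2)\le1/2$, $\sigma\le2/x$, and $y^+\ge y^-\ge\sqrt{x/2}$. Further, $f''(x,r)=0$ if $h(x)\ge r$, while if $h(x)<r$,
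$$|f''(x,r)|\le3|h''(x)|+6h'(x)^2/r\le 9h(x)/(4x^2)\le2/x^2 .$$
Therefore
$$\Theta\exp(2\bar\ell(y^-))\le4x^{-2}\exp\big(2\ell(\sqrt{x/2})\big)=\exp\big(O(y^{-k/2})\big)\quad\text{as }y\downarrow 0 .$$
This bound does not involve $A$, and $\log\Lambda(y)$ is a positive multiple of $y^{-k}$ near zero. Raising $A$ confines steep pairs to arbitrarily small $y$. We can thus fix $A$ so that
$$\Theta\exp(2\bar\ell(y^-))\le\Lambda(y)\quad\text{at all steep pairs.} \tag{17}$$

At a flat pair, $f(\cdot,r)=ag+r$ on $[x/2,\infty)$, so $\sigma\le a$ and $\Theta=1$. If $r=1/2$, then $y^+\ge1/2$ and $\Lambda(y^+)\le\Lambda(y)$. Otherwise $D=1$ and $y^+\ge b\min\{y,1/2\}+S$, so (15) gives $\Lambda(y^+)\le\Lambda(y)e^{\beta Z}$.

In every case, $\Theta\Lambda(y^+)\le\Lambda(y)e^{\beta DZ}$. By (14),
$$\rho E[\Theta\Lambda(y^+)]\le q\Lambda(y). \tag{18}$$
Since $\sigma\le\Theta$, (L1) holds.

*Step 3: The utility function.*

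Define $\chi>0$ by $b^\chi=\varepsilon\rho a$, and let
$$v_0(y)=\int_0^\infty s^{\chi-1}\exp(s^\theta-sy)\,ds .$$
This function is positive, smooth, decreasing and log-convex. Since $1-m=b^\theta$,
$$Ev_0(by+S)=\int_0^\infty s^{\chi-1}\exp\big((bs)^\theta-bsy\big)\,ds=b^{-\chi}v_0(y).$$
Thus
$$v_0(y)=\varepsilon\rho a\,Ev_0(by+S),\qquad v_0'(y)=\varepsilon\rho ab\,Ev_0'(by+S). \tag{19}$$
The substitution $s=y^{-k-1}t$ turns the exponent in $v_0$ into $y^{-k}(t^\theta-t)$. Laplace's method then gives
$$\log v_0(y)\sim\ell(y),\qquad\log|v_0'(y)|\sim\ell(y)\qquad\text{as }y\downarrow0. \tag{20}$$

Write $\|\varphi\|=\sup_{y>0}|\varphi(y)|/\Lambda(y)$. If $\varphi$ is continuously differentiable, so is $T\varphi$, and
$$(T\varphi)'(y)=\rho(1-\lambda)E\big[\varphi'(y^+)f'(x,r)^2+\varphi(y^+)f''(x,r)\big].$$
Differentiation under the expectation is valid because the integrand is bounded, uniformly in $r$, for $y$ in compact subsets of $\mathbb R_{++}$. By (4) and (18), $\|T\varphi\|\le q\|\varphi\|$ and $\|(T\varphi)'\|\le q\|\varphi'\|+2q\|\varphi\|$. By induction,
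$$\|T^n\varphi\|\le q^n\|\varphi\|,\qquad\|(T^n\varphi)'\|\le q^n\big(\|\varphi'\|+2n\|\varphi\|\big). \tag{21}$$

Let $\Delta=Tv_0-v_0$. We claim that $\|\Delta\|$ and $\|\Delta'\|$ are finite. Both $\Delta$ and $\Delta'$ are bounded when $y$ is bounded away from zero. So take $y$ small enough that $h(x/2)<1/2$.

The pair $(y,r)$ is then flat exactly when $D=1$ and $S\le h(x/2)$. In that case $y^+=by+S$, $f'=a$ and $f''=0$. The contributions of flat pairs to $Tv_0$ and $(Tv_0)'$ thus cancel the contributions of $\{S\le h(x/2)\}$ to (19). Every remaining term evaluates $v_0$ or $v_0'$ at a point no smaller than $\sqrt{x/2}$, with a coefficient of size at most $4/x^2$. By (20), $|\Delta(y)|+|\Delta'(y)|\le\exp(O(y^{-k/2}))$. This proves the claim.

By (21), the function
$$v=v_0+\sum_{n\ge0}T^n\Delta=\lim_{n\to\infty}T^nv_0$$
is continuously differentiable and solves $v=Tv$, and both $\|v-v_0\|$ and $\|v'-v_0'\|$ are finite. It is non-negative and non-increasing, because each $T^nv_0$ is. Since $\beta<1$, (20) gives $\Lambda/v_0\to0$ and hence $v/v_0\to1$ as $y\downarrow0$. Lemma 1 now provides a utility function, with $u'(z)=v(z/\lambda)$, for which $c$ is a Ramsey-Euler policy.

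By log-convexity and (20),
$$-\frac{v_0'(y)}{v_0(y)}\le\frac2y\big[\log v_0(y/2)-\log v_0(y)\big]=O(y^{-k-1}).$$
As $v\sim v_0$ and $v'-v_0'=o(v_0)$, we also have $-v'/v=O(y^{-k-1})$. So the economy belongs to $\mathcal E(a,k)$.

*Step 4: Condition (L2).*

Let $\zeta=\min\{2,\beta/\beta_1\}>1$. By (20) and $v\sim v_0$, there is $C$ such that $v\le C\exp(\zeta\bar\ell)$ on $\mathbb R_{++}$. There are three cases.

(i) At a steep pair, (17) gives $\sigma v(y^-)\le C\Lambda(y)$.

(ii) At a flat pair with $y\ge1/2$ or $r=1/2$, we have $y^-\ge b/4$. So $\sigma v(y^-)\le v(b/4)\Lambda(y)$.

(iii) At any other flat pair, $\sigma=a$, $y^+=by+S$ and $y^-\ge(1-\eta)y^+$. The shock is adverse exactly when $y^+<ay$. In that event $y^-<1/2$, and (16) gives $\bar\ell(y^-)\le\beta_1(\ell(y)+Z)$. So $\sigma v(y^-)\le C\Lambda(y)e^{\beta Z}$.

Taking expectations and using (14), we obtain (L2). Lemma 2 completes the proof. ■

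## 6 Conclusion

When growth is bounded and $a>1$, one can decide whether a Ramsey-Euler policy is optimal by inspecting the policy alone. We have shown that this ceases to be possible as soon as $a=1$ is admitted. From that point on, a useful sufficient condition must refer to preferences or technology. When $0<a\le1$ and relative risk aversion is $O(c^{-k})$, a marginal propensity to consume near zero of at least $\lambda>1-a^k$ is sufficient for a continuous Ramsey-Euler policy, and no smaller threshold will do. Whether $\lambda=1-a^k$ suffices when $a<1$ remains open.

## 7 Appendix

**Proof of Lemma 1.** Since $c$ is an increasing homeomorphism of $\mathbb R_+$, it is enough to show that $v$ is positive and strictly decreasing.

The function $v$ is positive near zero. If it vanishes somewhere, it has a smallest zero $y>0$. Now $f(X(y),0)\le X(y)<y$ and $0\in I$, so $f(X(y),r)<y$ with positive probability. This gives $Tv(y)>0$, a contradiction.

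Suppose next that $v$ is constant on $[y_1,y_2]$, where $0<y_1<y_2$, and put $x_i=X(y_i)$. Both $v(f(x,r))$ and $f'(x,r)$ are positive and non-increasing in $x$. So $Tv(y_1)=Tv(y_2)$ implies that, for almost every $r$,
$$v(f(x_1,r))=v(f(x_2,r))\quad\text{and}\quad f'(x_1,r)=f'(x_2,r). \tag{22}$$
By continuity, the first equality also holds at $r=0$. Hence $v$ is constant on the non-degenerate interval $[f(x_1,0),f(x_2,0)]$, whose right end is at most $X(y_2)$.

The iterates of $X$ tend to zero. By repeating this step, we may therefore assume that $h(x_2)<r$ with positive probability. For such $r$, the function $f'(\cdot,r)$ is strictly decreasing on $(0,x_2]$, because $\psi'$ is strictly decreasing on $[0,1]$. This contradicts (22). ■

**Proof of Proposition 1.** Fix $y_0>0$, and enlarge $K_0$ if necessary so that $K_0\ge\delta$. For $0<\varepsilon\le K_0$, let $\bar v(\varepsilon)$ be the maximum of $v$ on $[\varepsilon,K_0]$. Put $A_t=E[p_t\max\{\delta-x_t,0\}]$. Separating the cases $y_t<\delta/2$ and $y_t\geq\delta/2$ gives
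$$Ep_t\le(2/\delta)A_t+\rho^t\bar v(\delta/2). \tag{23}$$

As in Mitra and Roy (2017), we compare the policy with a constant investment. Since $f(\delta,r)\ge\delta$, concavity gives $\delta-y_t\le f'(x_{t-1},r_t)(\delta-x_{t-1})$. So $E[p_t(\delta-y_t)]\le A_{t-1}$ by (RE). Also,
$$\max\{\delta-x_t,0\}\le(\delta-y_t)+\max\{y_t-\delta,0\}+c_t .$$
Therefore
$$A_t\le A_{t-1}+\rho^t\bar v(\delta)K_0+E[p_tc_t]. \tag{24}$$

Let $\varepsilon_t$ be the length of the interval $\{s\in(0,K_0]:u'(s)>\rho^{-t/2}\}$. Then
$$\sum_{t\ge1}\varepsilon_t\le\frac2{\log(1/\rho)}\int_0^{K_0}\max\{\log u'(s),0\}\,ds<\infty .$$
At each date, either $c_t\le\varepsilon_t$ or $p_t\le\rho^{t/2}$. Hence $E[p_tc_t]\le\varepsilon_tEp_t+\rho^{t/2}K_0$. Combining this with (23) and (24),
$$(1-2\varepsilon_t/\delta)A_t\le A_{t-1}+O(\rho^{t/2}).$$
Each $A_t$ is finite and the $\varepsilon_t$ are summable, so $A_t$ is bounded. By (23), so is $Ep_t$. Finally,
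$$E[p_tx_t]\le\varepsilon Ep_t+\rho^t\bar v(\varepsilon)K_0 .$$
Letting $t\to\infty$ and then $\varepsilon\downarrow0$ gives (TC). ■

**Unboundedness of an increasing Ramsey-Euler policy.** Suppose that such a policy $c$ is bounded. As $y\to\infty$, we then have $x=X(y)\to\infty$ and $v(y)\to v_\infty>0$. For $x>K$, we have $f'(x,r)\le f(x,r)/x<1$ and $v(f(x,r))\le v(\underline f(K))$. For each $r$, either $f(x,r)\to\infty$ or $f'(x,r)\to0$. In both cases the upper limit of $v(f(x,r))f'(x,r)$ is at most $v_\infty$. The reverse Fatou lemma and (RE) give $v_\infty\le\rho v_\infty$, a contradiction. ■
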